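\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{assu}{Assumption}
\newtheorem{exam}{Example}

\def\R{\mathbb{R}} \def\Z{\mathbb{Z}}
\def\P{\mathbb{P}} \def\E{\mathbb{E}}
\def\PP{\mathbf{P}} \def\EE{\mathbf{E}}
\def\t{\theta} \def\ts{{\theta^\star}} \def\eps{\varepsilon}
\def\1{\mathbf{1}} \def\dd{\mathrm{d}}
\def\II{\mathcal{I}} \def\Ent{\mathrm{Ent}}
\def\ba{\mathbf{a}}

\begin{document}

\title{A sharp smoothness criterion and rates for estimating a moving support from a random walk in random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transient nearest neighbour random walk in an i.i.d.\ environment on $\Z$ is observed until it hits site $n$. The law of the environment is a smooth one-parameter deformation of a known but arbitrary measure with compact support in $(0,1)$. Let $\kappa$ be the Kesten--Kozlov--Spitzer exponent. For $\kappa<1$, we prove that the Fisher information is finite if and only if the moving part of the law has a density whose square root lies in the Sobolev space $H^{1-\kappa}$. For $\kappa=1$, the condition is finite entropy. When the information is finite, the maximum likelihood estimator is asymptotically normal and efficient. When it is infinite, an explicit estimator converges faster than $n^{-1/2}$. For families with Hellinger regularity of order $s$, with $s+\kappa<1$, the posterior median converges at rate $n^{-1/(2s+2\kappa)}$, and a two-point lower bound of the same order holds. For endpoints of power type in this range, the likelihood has a Poisson limit. For a uniform law with an unknown endpoint, the transition occurs at $\kappa=1/2$.
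\end{abstract}

\noindent{\it Key words}: Fisher information, Fractional Sobolev space, Maximum likelihood estimation, Non-regular estimation, Random walk in random environment, Sub-ballistic random walk.
{\it MSC 2020}: Primary 62M05, 62F12; secondary 60K37.

\bigskip

Attach to the sites of $\Z$ independent random variables $\omega_x\in(0,1)$ with common law $\nu_\t$, where $\t$ is an unknown point of a compact interval $\Theta$. We write $\P^\t$ and $\E^\t$ for the law of this environment and its expectation. Given $\omega$, the walk $X$ starts from $0$. It jumps from $x$ to $x+1$ with probability $\omega_x$, and to $x-1$ otherwise. Averaging over $\omega$ gives the annealed law $\PP^\t$. Put
\[
\rho_x=\frac{1-\omega_x}{\omega_x},\qquad T_n=\inf\{t:X_t=n\}.
\]
If $\E^\t\log\rho_0<0$, the walk tends to $+\infty$ \cite{Sol}, and we observe it up to time $T_n$. The strength of the traps is measured by the positive root $\kappa$ of
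\begin{equation}\label{eq:kappa}
\E^\t(\rho_0^\kappa)=1 .
\end{equation}
The walk is ballistic for $\kappa>1$ and sub-ballistic for $\kappa\le1$; see \cite{Sol,KKS}.

Inference on the environment law from one path goes back to Adelman and Enriquez \cite{AE}. In the ballistic case, the maximum likelihood estimator (MLE) is consistent \cite{CFLLM}, asymptotically normal and efficient \cite{FLM} under regularity conditions. Falconnet, Gloter and Loukianova \cite{FGL} extended this to sub-ballistic walks, assuming integrability of the criterion and of its derivatives. They also found that these assumptions can fail when the parameter moves the support. In the two-point Temkin model the Fisher information is infinite, and they asked for the true rate. Other work treats recurrent walks with finitely supported $\nu_\t$ \cite{CFLL}, Markov environments \cite{ALM}, and nonparametric upper bounds \cite{DL,HLM}. These papers do not say for which laws the information is infinite, nor what then replaces the rate $n^{-1/2}$.

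We study both questions when $\nu_\t$ is a smooth deformation of an arbitrary known measure with compact support in $(0,1)$. For an i.i.d.\ location model, it is classical that the information is finite exactly when there is a density $f$ with $\sqrt f\in H^1$ \cite{Shepp,VdV}. Our main result is that observing the walk replaces $H^1$ by $H^{1-\kappa}$ when $\kappa<1$, and by finiteness of the entropy when $\kappa=1$. No further integrability is needed for the efficiency of the MLE. When the condition fails, the rate $n^{-1/2}$ can be beaten.

The same shift by $\kappa$ governs the rates. In the theory of Ibragimov and Has'minskii \cite{IH}, a family whose Hellinger distance behaves like $|\t-\t'|^s$ is estimated from an i.i.d.\ sample at rate $n^{-1/(2s)}$. For families of order $s$ in the sense of Definition~\ref{def:order}, we show that the walk gives the rate $n^{-1/(2s+2\kappa)}$ as long as $s+\kappa<1$. The critical exponent is therefore $\kappa=1-s$. It equals the ballistic threshold when $s=0$, as for atoms and Cantor measures. At endpoints of power type we also find the limit of the likelihood and of the estimators. When $s>0$ and $s+\kappa\le1/2$, we obtain the exact rate for the posterior median, but for the MLE only up to a power of $\log n$.

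The mechanism is as follows. A site left $N$ times to the right reveals $\omega_x$ up to a nearly Gaussian error of size $N^{-1/2}$. The proportion of sites with error below $r$ is of order $r^{2\kappa}$. The information of the walk is thus comparable to a weighted integral of Fisher informations along the heat flow. Smoothed Fisher information appears in i.i.d.\ location estimation in \cite{GLPV}, and its link with atoms and dimension is studied in \cite{WV}. We also use the likelihood process method of \cite{IH}, the stopping of Hellinger processes \cite{JS}, and jittering combined with variance stabilization, as in \cite{BCLZ}.

Section~\ref{sec:model} describes the model and the estimators. Section~\ref{sec:res} contains the results and three examples. The proofs are in Section~\ref{sec:proofs}.

\section{Likelihood estimators in a model with moving support}\label{sec:model}

Let $\mu$ be any probability measure on $[0,1]$. Let $\nu_\t$ be the law of $\Psi(\t,\xi)$, where $\xi$ has law $\mu$. Both $\mu$ and $\Psi$ are known. The true value $\ts$ is interior to $\Theta$, and a star refers to this value. The following assumption holds throughout.

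\begin{assu}\label{assu}\
\begin{itemize}
\item[i)] (Deformation). The map $\Psi:\Theta\times[0,1]\to(0,1)$ is $C^\infty$ and $\partial_\xi\Psi$ does not vanish. Moreover $\partial_\t\Psi(\t,\xi)=\beta(\xi)\Psi_1(\t,\xi)$, where $\beta$ and $\Psi_1$ are $C^\infty$, $\Psi_1>0$ and $\int\beta^2\dd\mu>0$.
\item[ii)] (Identifiability). The map $\t\mapsto\nu_\t$ is injective.
\item[iii)] (Transience). $\E^\t\log\rho_0<0$ for all $\t$, and $\P^\star(\rho_0>1)>0$.
\end{itemize}
\end{assu}

From now on $\kappa\in(0,\infty)$ is the root of \eqref{eq:kappa} at $\ts$. We call
\[
m=\beta^2\mu
\]
the \emph{moving part} of the law. If $\partial_\t\Psi$ never vanishes, one can take $m=\mu$.

Let $L_x^n$ be the number of steps from $x$ to $x-1$ before $T_n$. The criterion of \cite{CFLLM} is
\[
\ell_n(\t)=\sum_{x=0}^{n-1}\phi_\t(L^n_{x+1},L^n_x),\qquad
\phi_\t(u,v)=\log\int a^{u+1}(1-a)^v\,\dd\nu_\t(a).
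\]
The criterion of \cite{FGL} differs from it by a term free of $\t$. Let $\ell_n^\circ$ be the same sum restricted to the sites with $L^n_{x+1}\le\log n$. Dots denote derivatives in $\t$.

\begin{defi}
The MLE $\widehat\t_n$ is a measurable maximizer of $\ell_n$ on $\Theta$. The posterior median $\widetilde\t_n$ is the median of the density proportional to $e^{\ell_n}$ on $\Theta$. The truncated one-step estimator is
\[
\check\t_n=\widehat\t_n-\dot\ell_n^\circ(\widehat\t_n)/\ddot\ell_n^\circ(\widehat\t_n),
\]
with $\check\t_n=\widehat\t_n$ if the denominator vanishes.
\end{defi}

We use two facts from \cite{KKS} and \cite{CFLLM}. First, under $\PP^\t$ the sequence $(L_n^n,\dots,L_0^n)$ has the law of a Markov chain $(Z_0,\dots,Z_n)$ with $Z_0=0$ and kernel
\[
Q_\t(u,v)=\binom{u+v}{v}e^{\phi_\t(u,v)}.
\]
This chain is a branching process in i.i.d.\ environment, with one immigrant per generation and geometric offspring of mean $\rho_k$. Second, under $\ts$ it is positive recurrent, with invariant law
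\[
\pi(u)=\E^\star\big[\mathcal R^{-1}(1-\mathcal R^{-1})^u\big],\qquad \mathcal R=1+\rho_1+\rho_1\rho_2+\cdots.
\]
For $N\ge1$, let $q_\t^N=Q_\t(N-1,\cdot)$ and $I_\t(N)=\sum_v\dot q^N_\t(v)^2/q^N_\t(v)$. The Fisher information of the walk is
\[
\Sigma=\sum_{u\ge0}\pi(u)I_\ts(u+1)\in[0,\infty].
\]

Let $\PP_n^\t$ be the law of $(X_t)_{t\le T_n}$, and put $\Lambda_n(\t)=e^{\ell_n(\t)-\ell_n(\ts)}$. The density $\dd\PP^\t_n/\dd\PP_n^\star$ is $\Lambda_n(\t)$ times a factor coming from the negative sites. The walk spends a finite time on these sites. Hence this factor eventually does not depend on $n$. It is continuous in $\t$ and equals $1$ at $\ts$. Thus, whenever $\t_n\to\ts$,
\begin{equation}\label{eq:full}
\dd\PP^{\t_n}_n/\dd\PP_n^\star=\Lambda_n(\t_n)\,(1+o(1))\qquad\PP^\star\text{-almost surely}.
\end{equation}

\section{Information, asymptotic normality and rate results}\label{sec:res}

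Limits in law and the symbols $O_P$, $o_P$ refer to $\PP^\star$. The positive constants $c,C$ may change from line to line, and $\asymp$ denotes two-sided bounds with such constants. We write $\|\cdot\|$ for the norm of $L^2(\R)$ or $\ell^2$, and $d_H(p,q)=\|\sqrt p-\sqrt q\|$. Densities are extended by zero to $\R$. For $g\in L^2(\R)$, let
\[
\Omega(g,r)=\sup_{|y|\le r}\|g(\cdot+y)-g\| .
\]
For $0<\sigma<1$, the function $g$ belongs to $H^\sigma(\R)$ if and only if $\sum_{j\ge0}4^{j\sigma}\Omega(g,2^{-j})^2<\infty$.

\subsection{Finiteness of the Fisher information}

\begin{theo}[Criterion]\label{th:crit}
Under Assumption~\ref{assu}, $\Sigma>0$ and the following holds.
\begin{itemize}
\item[(a)] If $\kappa>1$, then $\Sigma<\infty$.
\item[(b)] If $\kappa=1$, then $\Sigma<\infty$ if and only if $m$ has a density $g$ with $\int g\log g<\infty$.
\item[(c)] If $\kappa<1$, then $\Sigma<\infty$ if and only if $m$ has a density $g$ with $\sqrt g\in H^{1-\kappa}(\R)$.
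\end{itemize}
\end{theo}

The theorem rests on three propositions. The first one counts the heavily visited sites. Its tail estimate goes back to Kesten \cite{Kes}.

\begin{prop}\label{pr:visits}
For $M\ge1$ we have $\pi([M,\infty))\asymp M^{-\kappa}$. For the stationary chain, the variance of $\#\{k<n:Z_k\ge M\}$ is at most $CnM^{-\kappa}$.
\end{prop}

The second one replaces a site by a Gaussian observation. Let $\varrho(z)=\sinh^2(z/2)$ for $z>0$. Define $\psi_\t$ by $\varrho(\psi_\t(\xi))=1/\Psi(\t,\xi)-1$, and let $\mu_\t$ be the image of $\mu$ under $\psi_\t$. Thus $\mu_\t$ is the law of $\varrho^{-1}(\rho_0)$. Put
\[
b_\t=\dot\psi_\t\circ\psi_\t^{-1},\qquad m_\t=b_\t^2\mu_\t,\qquad
\bar q^N_\t(x)=q_\t^N(\lfloor N\varrho(x)\rfloor)\,N\varrho'(x)\1_{x>0}.
\]
The density $\bar q_\t^N$ spreads the mass of each integer over an interval, in a way free of $\t$. Hence the families $q^N_\t$ and $\bar q^N_\t$ have the same likelihood ratios, Hellinger distances and Fisher information. Let $\gamma_r$ be the $\mathcal N(0,r^2)$ density. For a nonzero finite measure $\lambda$, set
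\[
\II(\lambda,r)=\int\frac{\big((\lambda*\gamma_r)'\big)^2}{\lambda*\gamma_r}.
\]

\begin{prop}\label{pr:gauss}
Uniformly in $\t\in\Theta$ and $N\ge1$, with $r=N^{-1/2}$,
\begin{gather}
\Big\|\sqrt{\bar q^N_\t}-\sqrt{\mu_\t*\gamma_r}\Big\|\le Cr,\qquad
\Big\|\partial_\t\Big(\sqrt{\bar q^N_\t}-\sqrt{\mu_\t*\gamma_r}\Big)\Big\|\le C,\label{eq:G1}\\
\big|I_\t(N)^{1/2}-\II(m_\t,r)^{1/2}\big|\le C.\label{eq:G2}
\end{gather}
\end{prop}

The third one reads smoothness from $\II$. Let $\Ent(\lambda)=\int g\log g$ if $\lambda$ has a density $g$, and $\Ent(\lambda)=\infty$ otherwise. Point iii) is the integrated de Bruijn identity \cite{Stam}.

\begin{prop}\label{pr:heat}
Let $\lambda$ be a nonzero finite measure with compact support. Then $\II(\lambda,r)$ is nonincreasing in $r$, and the following holds.
\begin{itemize}
\item[i)] If $\lambda=g^2\dd x$ with $g\ge0$, then $r\,\II(\lambda,r)^{1/2}\le C\Omega(g,r)$.
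\item[ii)] If $a_j=2^{-j}\II(\lambda,2^{-j})^{1/2}$ is summable, then $\lambda=g^2\dd x$ with $g\ge0$ and $\Omega(g,2^{-j})\le C\sum_{i\ge j}a_i$.
\item[iii)] $\int_0^\eps r\,\II(\lambda,r)\dd r=\Ent(\lambda)-\Ent(\lambda*\gamma_\eps)$ for every $\eps>0$.
\end{itemize}
\end{prop}

\subsection{Consistency result}

For every $\mu$, the accuracy of the MLE is controlled by
\[
\mathcal D(\t)=(\t-\ts)^2+\int_0^1r^{2\kappa-1}\,d_H^2(\mu_\t*\gamma_r,\mu_\ts*\gamma_r)\,\dd r .
\]

\begin{theo}[Consistency]\label{th:cons}
Under Assumption~\ref{assu}, $n\mathcal D(\widehat\t_n)=O_P(\log n)$. Moreover, the total variation distance between $\PP_n^{\t_n}$ and $\PP_n^\star$ tends to $0$ if $n\mathcal D(\t_n)\to0$, and to $1$ if $n\mathcal D(\t_n)\to\infty$.
\end{theo}

\subsection{Asymptotic normality results}

\begin{theo}[Dichotomy]\label{th:norm}
Let Assumption~\ref{assu} hold.
\begin{itemize}
\item[(a)] Suppose $\Sigma<\infty$. Then $n^{-1/2}\dot\ell_n(\ts)\to\mathcal N(0,\Sigma)$ in law and, for every $t\in\R$,
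\[
\log\frac{\dd\PP_n^{\ts+t/\sqrt n}}{\dd\PP_n^\star}=t\,\frac{\dot\ell_n(\ts)}{\sqrt n}-\frac{t^2\Sigma}2+o_P(1).
\]
Moreover $\sqrt n(\widehat\t_n-\ts)\to\mathcal N(0,\Sigma^{-1})$ in law.
\item[(b)] Suppose $\Sigma=\infty$. Then $\sqrt n(\check\t_n-\ts)\to0$ in probability. For every $t\neq0$, the total variation distance between $\PP_n^{\ts+t/\sqrt n}$ and $\PP_n^\star$ tends to $1$.
\item[(c)] In both cases, $|\ddot\ell_n^\circ(\widehat\t_n)|^{1/2}(\check\t_n-\ts)\to\mathcal N(0,1)$ in law.
\end{itemize}
\end{theo}

Point (c) gives confidence intervals which do not require knowing which case holds.

\subsection{Rates and limit laws when the information is infinite}

\begin{defi}\label{def:order}
The family has \emph{order} $s\in(0,1)$ at $\ts$ if $\mu$ has a density $f$ with $\Omega(\sqrt f,r)\le Cr^s$, and $d_H(\nu_\t,\nu_\ts)\ge c|\t-\ts|^s$ near $\ts$. It has \emph{order} $0$ at $\ts$ if $\liminf_{r\to0}r^2\II(m_\ts,r)>0$.
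\end{defi}

\begin{theo}[Rates]\label{th:rate}
Let Assumption~\ref{assu} hold, and let the family have order $s\in[0,1)$ at $\ts$. Then $\Sigma=\infty$ if and only if $s+\kappa\le1$. In that case put
\[
\delta_n=n^{-1/(2s+2\kappa)}\ \text{ if }s+\kappa<1,\qquad
\delta_n=(n\log n)^{-1/2}\ \text{ if }s+\kappa=1 .
\]
\begin{itemize}
\item[(a)] $\widetilde\t_n-\ts=O_P(\delta_n)$.
\item[(b)] If $s=0$ or $s+\kappa>1/2$, then $\widehat\t_n-\ts=O_P(\delta_n)$. Otherwise, $\widehat\t_n-\ts=O_P\big((\log n/n)^{1/(2s+2\kappa)}\big)$.
\item[(c)] There is $t>0$ such that, for large $n$, every estimator $\t_n'$ based on $(X_k)_{k\le T_n}$ satisfies
\[
\max_{\t\in\{\ts,\,\ts+2t\delta_n\}}\PP^\t\big(|\t'_n-\t|\ge t\delta_n\big)\ge1/3 .
\]
\end{itemize}
\end{theo}

We now describe the limit for a density with moving endpoints.

\begin{assu}\label{assu:edge}
The law $\mu$ has density $f(\xi)=[\xi(1-\xi)]^{\alpha-1}f_0(\xi)$, where $0<\alpha<2$ and $f_0$ is smooth and positive on $[0,1]$. Moreover $(\beta(0),\beta(1))\neq(0,0)$.
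\end{assu}

Here $\log\rho_0$ is non-arithmetic, so $x^\kappa\P^\star(\mathcal R>x)$ has a finite positive limit \cite{Kes}. Hence so has $M^\kappa\pi([M,\infty))$, and we call this limit $C_\pi$. For $e\in\{0,1\}$, the density of $\mu_\ts$ at distance $y$ inside the endpoint $\psi_\ts(e)$ is equivalent to $c_ey^{\alpha-1}$ as $y\to0$, with $c_e>0$. Let $b_e=\pm\dot\psi_\ts(e)$ be the inward velocity of this endpoint. On $\{0,1\}\times(0,\infty)\times\R$, let $\Pi_t$ be the law of the Poisson process with intensity
\[
\lambda_t(e,r,x)=2\kappa C_\pi c_e\,r^{2\kappa-1}k_r(x-b_et),\qquad
k_r(x)=\int_0^\infty y^{\alpha-1}\gamma_r(x-y)\dd y .
\]

\begin{theo}[Poisson limit]\label{th:pois}
Under Assumptions~\ref{assu} and~\ref{assu:edge}, the family has order $\alpha/2$. Suppose that $\alpha+2\kappa<2$, so that $\delta_n=n^{-1/(\alpha+2\kappa)}$. Then the laws $\Pi_t$ are mutually equivalent. Let $\Lambda(t)=\dd\Pi_t/\dd\Pi_0$, considered under $\Pi_0$.
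\begin{itemize}
\item[(a)] The finite-dimensional laws of $t\mapsto\Lambda_n(\ts+t\delta_n)$ converge to those of $\Lambda$.
\item[(b)] $(\widetilde\t_n-\ts)/\delta_n$ converges in law to the median of the density $\Lambda/\int\Lambda$.
\item[(c)] If $\alpha+2\kappa>1$, then $\Lambda$ has a continuous version with an almost surely unique maximizer, and $(\widehat\t_n-\ts)/\delta_n$ converges in law to this maximizer.
\end{itemize}
\end{theo}

\subsection{Examples}

In each example, $\Theta$ is chosen so that Assumption~\ref{assu} holds.

\begin{exam}[Unknown bias]
Let $\log\rho_x=\zeta_x-\t$, where the disorder $\zeta_x$ has any known law with bounded support.
\end{exam}

After an affine change of variable, $\mu$ is the law of $\zeta_0$ and $\beta=1$. For $\kappa<1$, the bias has finite information exactly when $\zeta_0$ has a density with square root in $H^{1-\kappa}$.

\begin{exam}[Uniform law]
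Let $\nu_\t$ be uniform on $[\t,a]$, where $a\in(1/2,1)$ is known and $\Theta\subset(1-a,1/2)$.
\end{exam}

Here $\Psi=\t+(a-\t)\xi$, and Assumption~\ref{assu:edge} holds with $\alpha=1$. For $\kappa>1/2$ the MLE is asymptotically normal at rate $n^{-1/2}$. This includes sub-ballistic walks, although the support is unknown. The rate of the MLE is $(n\log n)^{-1/2}$ for $\kappa=1/2$. For $\kappa<1/2$ it is $n^{-1/(1+2\kappa)}$, with the limit of Theorem~\ref{th:pois}(c).

\begin{exam}[Singular laws]\label{ex:sing}
Suppose that $m$ has an atom, or that for some $d<1$ we have $m([\xi-r,\xi+r])\asymp r^d$ for all $r\le1$ and all $\xi$ in the support of $m$.
\end{exam}

\begin{prop}\label{pr:sing}
In Example~\ref{ex:sing}, the family has order $0$.
\end{prop}

So for $\kappa<1$ the MLE locates a Cantor measure at rate $n^{-1/(2\kappa)}$, whatever its dimension $d<1$. The Temkin model of \cite{FGL} is the special case $\mu=p\delta_0+(1-p)\delta_1$, $\Psi=\t+(1-2\t)\xi$, and it has the same rate.

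\section{Proofs}\label{sec:proofs}

We work with the chain $Z$ and write $N_k=Z_k+1$. The law of the chain started from $0$ is at most $1/\pi(0)$ times the stationary law. Upper bounds on probabilities may therefore be proved for the stationary chain. The letter $G$ denotes a standard Gaussian variable.

\subsection{Elementary bounds}

\emph{One site.} Put $h_N(\t,\t')=d_H(q^N_\t,q^N_{\t'})$. The law $q_\t^N$ is that of a sum $V$ of $N$ variables which, given $\omega_0$, are i.i.d.\ geometric. Given $V$, the vector of summands is uniform on the vectors with that sum. Hence $q^{N-1}_\t$ is the image of $q_\t^{N}$ under a Markov kernel free of $\t$. It follows that $I_\t(N)$ and $h_N$ are nondecreasing in $N$. We also have
\begin{equation}\label{eq:U}
h_N(\t,\t')\le d_H(\nu_\t,\nu_{\t'}),\qquad
h_N^2(\t,\t')\le\frac{\t'-\t}4\int_\t^{\t'}I_y(N)\dd y .
\end{equation}
Let $\mathsf S$ be the $\t$-derivative of the log-probability of $V$ given $\xi$. It is a sum of $N$ conditionally independent centred terms, so $E\mathsf S^4\le CN^2$. Also $|\dot{\mathsf S}|\le C(N+V)$. Since $\dot q/q=E[\mathsf S|V]$ and $\ddot q/q=E[\mathsf S^2+\dot{\mathsf S}|V]$, we get
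\begin{equation}\label{eq:second}
I_\t(N)\le CN,\qquad \Big\|\partial_\t^2\sqrt{q^N_\t}\Big\|\le CN .
\end{equation}
By Taylor's formula,
\begin{equation}\label{eq:T}
\big|h_N(\t,\ts)-\tfrac12|\t-\ts|\,I_\ts(N)^{1/2}\big|\le CN(\t-\ts)^2 .
\end{equation}

Note that $q^N_\t(0)=\int\Psi^N\dd\mu$. If $I_\ts(N)=0$ for all $N$, then $\int\Psi^{N-1}\beta\Psi_1\dd\mu=0$ at $\ts$ for all $N$, which forces $m=0$. Hence $I_\ts(N)>0$ for some $N$, and $\Sigma>0$. For $\t\ne\ts$, some moments of $\nu_\t$ and $\nu_\ts$ differ, so $h_N(\t,\ts)>0$ for some $N$. Use \eqref{eq:T} near $\ts$, and monotonicity and compactness elsewhere. This gives $N_\ast$ such that
\begin{equation}\label{eq:nondeg}
h_{N}(\t,\ts)\ge c|\t-\ts|\qquad(\t\in\Theta,\ N\ge N_\ast).
\end{equation}

\emph{Monotone sums.} For a nondecreasing function $F\ge0$ on the positive integers, put
\[
\langle F\rangle=\sum_{j\ge0}2^{-j\kappa}F(2^j).
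\]
Let $\varpi$ be a measure on the positive integers. Dyadic decomposition and summation by parts give
\begin{equation}\label{eq:abel}
\begin{aligned}
\varpi([2^j,\infty))\le2^{-j\kappa}\text{ for all }j&\ \Longrightarrow\ \textstyle\int F\dd\varpi\le2^\kappa\langle F\rangle,\\
\varpi([2^j,\infty))\ge2^{-j\kappa}\text{ for }j\le J&\ \Longrightarrow\ \textstyle\int F\dd\varpi\ge(1-2^{-\kappa})\sum_{j\le J}2^{-j\kappa}F(2^j).
\end{aligned}
\end{equation}

\emph{Changes of variable.} We have $\dot\psi_\t^2=w_\t\beta^2$ on $[0,1]$, with $w$ smooth and positive. So $m_\t$ is the image of $w_\t m$ under $\psi_\t$. Extend $\log w_\t$ and $\log|\psi_\t'|$ to smooth compactly supported functions on $\Theta\times\R$. Then $\psi_\t$ becomes a diffeomorphism of $\R$, and $b_\t$ is bounded and Lipschitz, uniformly in $\t$. Let
\[
U_\t g=|(\psi_\t^{-1})'|^{1/2}\,g\circ\psi_\t^{-1}.
\]
If $\mu=f\dd x$, then $\mu_\t=(U_\t\sqrt f)^2\dd x$. If $m=g^2\dd x$, then $m_\t=(U_\t(\sqrt{w_\t}\,g))^2\dd x$.

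Since $\Omega(g,yr)\le(1+y)\Omega(g,r)$, we have $\|g-g*\gamma_r\|+r\|(g*\gamma_r)'\|\le C\Omega(g,r)$. Split $g$ into $g-g*\gamma_r$ and $g*\gamma_r$. For any linear operator $U$ bounded on $L^2$ and on $H^1$, this gives
\begin{equation}\label{eq:inv}
\Omega(Ug,r)\le C\big(\Omega(g,r)+r\|g\|\big).
\end{equation}
This applies, uniformly in $\t$, to $U_\t$, to $U_\t^{-1}$ and to multiplication by $w_\t^{\pm1/2}$. It also applies to multiplication by a bounded Lipschitz extension of $|\beta|$. Since $\|\partial_\t U_\t g\|\le C\|g\|_{H^1}$, the same splitting gives, when $\mu=f\dd x$,
\begin{equation}\label{eq:direct}
d_H(\nu_\t,\nu_{\t'})\le C\big(\Omega(\sqrt f,|\t-\t'|)+|\t-\t'|\big).
\end{equation}
Finally, the triangle inequality in $L^2$ gives, for $y\ge0$,
\begin{equation}\label{eq:mink}
\Big(\sqrt{g^2*\gamma_r(x)}-y\Big)^2\le E\big(g(x-rG)-y\big)^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{pr:visits}}

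We prove the tail estimate directly, so as to cover arithmetic laws. Let $V_k=\sum_{i=1}^k\log\rho_i$, so that $\mathcal R=\sum_{k\ge0}e^{V_k}$. The steps of $V_k$ are bounded. Optional stopping of the martingale $e^{\kappa V_k}$ thus gives $\P^\star(\max_kV_k>y)\asymp e^{-\kappa y}$ for $y\ge0$. Hence $\P^\star(\mathcal R>x)\ge cx^{-\kappa}$ for $x\ge1$.

Let $J_j$ be the number of $k$ with $V_k\in[j,j+1)$. Given $J_j\ge1$, this number has a geometric tail uniformly in $j$, by transience and the Markov property. So $\E^\star J_j^p\le C_pe^{-\kappa j}$ for all $j\in\Z$ and $p>0$. If $\mathcal R>x$, then either $\max_k V_k>\log x$, or $J_j>c(xe^{-j})^{1/2}$ for some $j\le\log x$. Taking $p>2\kappa$ gives
\[
\P^\star(\mathcal R>x)\le Cx^{-\kappa}+C\sum_{j\le\log x}e^{-\kappa j}(xe^{-j})^{-p/2}\le Cx^{-\kappa}.
\]
Therefore, for integers $M\ge1$,
\[
\pi([M,\infty))=\int_0^1M(1-y)^{M-1}\,\P^\star(\mathcal R>1/y)\dd y\asymp M^{-\kappa}.
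\]

For the stationary chain, write $Z_l=Z_l'+Z_l''$, where $Z_l''$ counts the descendants of the $Z_0$ initial individuals. Then $Z_l'$ is independent of $Z_0$ and stochastically smaller than $\pi$. Fix $0<p<\min(\kappa,1)$, so that $\vartheta=\E^\star\rho_0^p<1$. Jensen's inequality given the environment yields $E[(Z''_l)^p|Z_0]\le Z_0^p\vartheta^l$. Hence
\[
P(Z_l\ge M|Z_0)\le\min\big\{\pi([M/2,\infty))+(2Z_0/M)^p\vartheta^l,\ \ \pi([M,\infty))+Z_0^p\vartheta^l\big\}.
\]
Also $E[Z_0^p\1_{Z_0\ge M}]\le CM^{p-\kappa}$. It follows that
\[
\mathrm{Cov}(\1_{Z_0\ge M},\1_{Z_l\ge M})\le C\min\{M^{-2\kappa}+M^{-\kappa}\vartheta^l,\ M^{p-\kappa}\vartheta^l\}.
\]
Use the first bound while $M^p\vartheta^l>1$, and the second one afterwards. The sum over $l$ is at most $CM^{-\kappa}$, which proves the variance bound. \qed

\subsection{Proof of Proposition~\ref{pr:gauss}}

We may assume that $N$ is large, because all the terms are bounded for bounded $N$.

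\emph{Step 1: a local limit estimate.} The points $z$ in the supports of the $\mu_\t$ stay in a compact subset of $(0,\infty)$. We have $\bar q_\t^N(x)=\int p(z,x)\dd\mu_\t(z)$, where
\[
p(z,x)=\binom{N-1+v}{v}\frac{\varrho(z)^v}{(1+\varrho(z))^{N+v}}\,N\varrho'(x)\1_{x>0},\qquad v=\lfloor N\varrho(x)\rfloor .
\]
Since $\varrho'^2=\varrho(1+\varrho)$, the score is $S=\partial_z\log p=(v-N\varrho(z))/\varrho'(z)$. Put $t=(x-z)/r$. The Gaussian kernel $\tilde p(z,x)=\gamma_r(x-z)$ has score $\tilde S=t/r$. Let $P$ and $\tilde P$ be the laws of $(z,x)$ with densities $p$ and $\tilde p$ with respect to $\mu_\t\otimes\dd x$.

Let $\mathcal G=\{|t|\le N^{1/6}\}$. On this set, $y=v/N$ satisfies $y=\varrho(z)+\varrho'(z)rt+O(r^2(1+t^2))$. Stirling's formula gives
\[
p(z,x)=\frac{N\varrho'(x)\,(1+O(r^2))}{\sqrt{2\pi Ny(1+y)}}
\exp\Big(-N\Big[y\log\frac y{\varrho(z)}-(1+y)\log\frac{1+y}{1+\varrho(z)}\Big]\Big).
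\]
The bracket equals $(y-\varrho(z))^2/(2\varrho'(z)^2)+O(|y-\varrho(z)|^3)$. Also $y(1+y)=\varrho'(x)^2+O(r^2)$. Hence, on $\mathcal G$,
\begin{equation}\label{eq:llt}
\sqrt p=(1+\eta)\sqrt{\tilde p},\qquad|\eta|\le Cr(1+|t|^3),\qquad|S-\tilde S|\le C(1+t^2).
\end{equation}
Bernstein's inequality gives $P(\mathcal G^c)+\tilde P(\mathcal G^c)\le Ce^{-cN^{1/3}}$. We also have $ES^4+\tilde E\tilde S^4\le Cr^{-4}$.

\emph{Step 2: mixing over $z$.} Write $b=b_\t$. For fixed $x$, consider the following vectors of $L^2(\mu_\t)$, whose norm we denote by $|\cdot|$:
\[
\ba=\sqrt{p(\cdot,x)},\qquad\ba'=bS\ba,\qquad\tilde\ba=\sqrt{\tilde p(\cdot,x)},\qquad\tilde\ba'=b\tilde S\tilde\ba .
\]
By \eqref{eq:llt} on $\mathcal G$, and the Cauchy--Schwarz inequality on $\mathcal G^c$,
\[
\int|\ba-\tilde\ba|^2\dd x\le Cr^2,\qquad\int|\ba'-\tilde\ba'|^2\dd x\le C.
\]
Since $|\ba|^2=\bar q^N_\t$ and $|\tilde\ba|^2=\mu_\t*\gamma_r$, the first bound of \eqref{eq:G1} follows.

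Next, $2\partial_\t\sqrt{\bar q_\t^N}$ is the scalar product of $\ba'$ and $\ba/|\ba|$, with $0/0=0$. The same holds in the Gaussian model. Put $\epsilon(x)=\min(1,|\ba-\tilde\ba|/|\tilde\ba|)$. The two normalized vectors are at distance at most $2\epsilon$. So the two scalar products differ by at most $|\ba'-\tilde\ba'|+2|\tilde\ba'|\epsilon$. Splitting $\ba-\tilde\ba$ according to $\mathcal G$ gives
\[
\epsilon^4\le2\,\tilde E[\eta^2\1_{\mathcal G}\,|\,x]^2+2\,|(\ba-\tilde\ba)\1_{\mathcal G^c}|^2/|\tilde\ba|^2 .
\]
Thus $\tilde E\epsilon^4\le2\tilde E[\eta^4\1_{\mathcal G}]+2P(\mathcal G^c)+2\tilde P(\mathcal G^c)\le Cr^4$. Consequently
\[
\int|\tilde\ba'|^2\epsilon^2\dd x=\tilde E[b^2\tilde S^2\epsilon^2]\le C(\tilde E\tilde S^4)^{1/2}(\tilde E\epsilon^4)^{1/2}\le C.
\]
This proves the second bound of \eqref{eq:G1}. In particular, $I_\t(N)^{1/2}$ is within $C$ of the $L^2(\tilde P)$ norm of $A_1=\tilde E[b(z)\tilde S|x]$.

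\emph{Step 3: absorbing the velocity.} Let $B(x)$ be the square root of $\tilde E[b(z)^2|x]$ which has the sign of $b(x)$, either sign being allowed if $b(x)=0$. It does not vanish, since $m_\t\ne0$. The quantity $\II(m_\t,r)^{1/2}$ is the $L^2(\tilde P)$ norm of $A_2=\tilde E[b(z)^2\tilde S|x]/B$. By the conditional Cauchy--Schwarz inequality,
\[
(A_2-A_1)^2=B^{-2}\,\tilde E\big[b(z)(b(z)-B)\tilde S\,\big|\,x\big]^2\le\tilde E\big[(b(z)-B)^2\tilde S^2\,\big|\,x\big].
\]
Moreover $|B-b(x)|\le\tilde E[(b(z)-b(x))^2|x]^{1/2}$. Since $b$ is Lipschitz, $\tilde E(b(z)-B)^4\le Cr^4$. Hence $\tilde E(A_2-A_1)^2\le C$, and \eqref{eq:G2} follows. \qed

\subsection{Proof of Proposition~\ref{pr:heat}}

Let $p_r=\lambda*\gamma_r$. Convolution with a probability measure decreases Fisher information, which gives the monotonicity.

i) Fix $x$ and put $W=g(x-rG)$. Then $p_r(x)=EW^2$ and
\[
-rp_r'(x)=E[GW^2]=E[G(W-EW)(W+EW)].
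\]
So $r^2p_r'(x)^2/p_r(x)\le4E[G^2(W-EW)^2]$. Integrate in $x$, and let $G'$ be an independent copy of $G$. We obtain
\[
r^2\II(\lambda,r)\le4E\big[G^2\,\Omega(g,r|G-G'|)^2\big]\le C\Omega(g,r)^2 .
\]

ii) Let $g_j=\sqrt{p_{2^{-j}}}$, so that $2^{-j}\|g_j'\|=a_j/2$. We have $g_j^2=g_{j+1}^2*\gamma_r$ with $r=\sqrt3\,2^{-j-1}$. By \eqref{eq:mink},
\[
\|g_j-g_{j+1}\|\le r\|g_{j+1}'\|\le a_{j+1}.
\]
Thus $g_j$ converges in $L^2$ to some $g\ge0$. Then $g_j^2\to g^2$ in $L^1$, so $\lambda=g^2\dd x$. Finally, $\Omega(g,2^{-j})\le2\|g-g_j\|+2^{-j}\|g_j'\|\le2\sum_{i\ge j}a_i$.

iii) Since $\partial_rp_r=rp_r''$, integration by parts gives
\begin{equation}\label{eq:bruijn}
\partial_r\Ent(p_r)=-r\,\II(\lambda,r).
\end{equation}
Jensen's inequality gives $\Ent(p_r)\le\Ent(\lambda)$. Relative entropy with respect to $\gamma_1$ is weakly lower semicontinuous, and the second moments converge as $r\to0$. So $\liminf_{r\to0}\Ent(p_r)\ge\Ent(\lambda)$. It remains to integrate \eqref{eq:bruijn}. \qed

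\subsection{Proof of Theorem~\ref{th:crit}}

We already know that $\Sigma>0$. Proposition~\ref{pr:visits} and \eqref{eq:abel} give $\Sigma\asymp\langle I_\ts\rangle$. By \eqref{eq:G2} and the monotonicity of $\II$,
\begin{equation}\label{eq:int}
\Sigma<\infty\iff\int_0^1r^{2\kappa-1}\II(m_\ts,r)\dd r<\infty .
\end{equation}
Along with the theorem, we prove for later use that
\begin{equation}\label{eq:ui}
\Sigma<\infty\ \Longrightarrow\ \lim_{M\to\infty}\sup_{\t\in\Theta}\big\langle I_\t\1_{(M,\infty)}\big\rangle=0 .
\end{equation}
By \eqref{eq:G2}, it is enough for \eqref{eq:ui} that $\int_0^\eps r^{2\kappa-1}\II(m_\t,r)\dd r\to0$ uniformly in $\t$ as $\eps\to0$.

(a) Both claims follow from $I_\t(N)\le CN$.

(b) The measures $m$ and $m_\t$ are absolutely continuous together. If $m$ has density $g$, then
\[
\Ent(m_\t)=\int w_\t\,g\log(w_\t\,g/|\psi_\t'|).
\]
This is finite if and only if $\int g\log g<\infty$, and it is then continuous in $\t$. The criterion follows from \eqref{eq:int} and Proposition~\ref{pr:heat}~iii). When it holds, $\Ent(m_\t)-\Ent(m_\t*\gamma_\eps)$ is continuous in $\t$ and decreases to $0$ as $\eps\downarrow0$. Dini's theorem gives \eqref{eq:ui}.

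(c) Suppose that $m$ has a density $g$ with $\sqrt g\in H^{1-\kappa}$. By Proposition~\ref{pr:heat}~i) and \eqref{eq:inv},
\[
\sup_\t\II(m_\t,r)\le C\big(1+r^{-2}\Omega(\sqrt g,r)^2\big).
\]
The right-hand side is integrable against $r^{2\kappa-1}\dd r$ on $(0,1)$. This gives $\Sigma<\infty$ and the conclusion of \eqref{eq:ui}.

Conversely, suppose $\Sigma<\infty$. Define $a_j$ as in Proposition~\ref{pr:heat}~ii), with $\lambda=m_\ts$. By \eqref{eq:int}, the sequence $a_j'=2^{j(1-\kappa)}a_j$ is in $\ell^2$. So $(a_j)$ is summable, $m_\ts=g_\star^2\dd x$ for some $g_\star\ge0$, and
\[
2^{j(1-\kappa)}\Omega(g_\star,2^{-j})\le C\sum_{i\ge j}2^{-(i-j)(1-\kappa)}a'_i .
\]
By Young's inequality the right-hand side is in $\ell^2$. Thus $g_\star\in H^{1-\kappa}$, and \eqref{eq:inv} transfers this property to $m$. \qed

\subsection{Bounds on the likelihood ratio}

Put $D(\t,\t')=\sum_{j\ge0}2^{-j\kappa}h^2_{2^j}(\t,\t')$. By \eqref{eq:nondeg}, $D(\t,\ts)\ge c(\t-\ts)^2$. The second bound of \eqref{eq:G1} shows that $h_N(\t,\ts)$ is within $C|\t-\ts|$ of $d_H(\mu_\t*\gamma_r,\mu_\ts*\gamma_r)$, for $r=N^{-1/2}$. The latter distance is monotone in $r$. Therefore
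\begin{equation}\label{eq:DD}
D(\t,\ts)\asymp\mathcal D(\t).
\end{equation}
For $n\ge2$, let $v_n=n^{1/\kappa}$ if $\kappa<1$, and $v_n=n\log n$ otherwise.

\begin{lemm}\label{le:LR}
For every $\eps>0$ there are a constant $A$, events $\mathcal E_n$ of probability at least $1-\eps$, and continuous processes $Y_n\ge0$ on $\Theta$ with the following properties. We have $Y_n(\ts)=1$, and $Y_n^2=\Lambda_n$ on $\mathcal E_n$. For all $\t,\t'$,
\begin{gather}
\EE^\star[Y_n(\t)\1_{\mathcal E_n}]\le Ae^{-cnD(\t,\ts)},\label{eq:a}\\
\EE^\star(Y_n(\t)-Y_n(\t'))^2\le A\min\{nD(\t,\t'),\ v_n(\t-\t')^2\}.\label{eq:b}
\end{gather}
\end{lemm}

\begin{proof}
Let $M_j=\#\{k<n:N_k\ge2^j\}$. For the stationary chain, $M_j$ has mean $e_j\asymp n2^{-j\kappa}$ and variance at most $Ce_j$. For $B$ large, let $\mathcal E_n$ be the event that
\[
M_j\le(1+B)e_j\ \text{ for all }j,\qquad M_j\ge e_j/2\ \text{ whenever }n2^{-j\kappa}\ge B .
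\]
The upper bound fails at $j$ with probability at most $\min\{e_j,C/(B^2e_j)\}$. The lower bound fails with probability at most $C/e_j$. Summing geometric series gives $\PP^\star(\mathcal E_n^c)\le C/B\le\eps$.

Let $\tau$ be the largest $l\le n$ such that the counts of $N_0,\dots,N_{l-1}$ obey all the upper bounds. The event $\{k<\tau\}$ depends only on $Z_0,\dots,Z_k$. For $k<\tau$ we have $N_k\le\bar N$, where $\bar N$ is an integer of order $n^{1/\kappa}$. Set
\[
Y_n(\t)=\prod_{k<\tau}\Big(\frac{Q_\t}{Q_\ts}(Z_k,Z_{k+1})\Big)^{1/2}.
\]
By successive conditioning,
\begin{equation}\label{eq:mart}
\EE^\star\Big[Y_n(\t)Y_n(\t')\Big/\prod_{k<\tau}\big(1-\tfrac12h^2_{N_k}(\t,\t')\big)\Big]=1 .
\end{equation}
On $\mathcal E_n$ we have $\tau=n$. Since $h_N^2\le2$, \eqref{eq:abel} gives $\sum_{k<n}h_{N_k}^2(\t,\ts)\ge cnD(\t,\ts)-CB$ on this event. Taking $\t'=\ts$ in \eqref{eq:mart} proves \eqref{eq:a}.

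Let $F(N)=h^2_{N\wedge\bar N}(\t,\t')$. By \eqref{eq:abel}, the product in \eqref{eq:mart} is always at least $1-CBn\langle F\rangle$. Hence $\EE^\star[Y_n(\t)Y_n(\t')]\ge1-CBn\langle F\rangle$, while $\EE^\star Y_n(\t)^2=1$. Finally, $\langle F\rangle\le D(\t,\t')$, and $n\langle F\rangle\le Cv_n(\t-\t')^2$ by \eqref{eq:U} and \eqref{eq:second}. This proves \eqref{eq:b}.
\end{proof}

We will use Kolmogorov's chaining bound in the following form. Let $Y$ be continuous on an interval of bounded length, with $E(Y(t)-Y(t'))^2\le K|t-t'|^{2\sigma}$ and $\sigma>1/2$. Cut the interval into cells of length $\eta$. Then
\begin{equation}\label{eq:chain}
E\sum_{\text{cells}}(\text{oscillation of $Y$ on the cell})^2\le CK\eta^{2\sigma-1}.
\end{equation}
The next lemma adapts the arguments of \cite[Chapter I]{IH} to the stopped likelihood.

\begin{lemm}\label{le:IH}
Let $\delta_n\to0$, $\t_t=\ts+t\delta_n$ and $\sigma,\sigma'\in(0,1]$. Assume that $nD(\t_t,\ts)\ge c|t|^{\sigma'}-C$. Assume also that the minimum in \eqref{eq:b}, at $(\t_t,\t_{t'})$, is at most $C|t-t'|^{2\sigma}$ for $|t-t'|\le1$.
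\begin{itemize}
\item[i)] $(\widetilde\t_n-\ts)/\delta_n$ is tight. If $\sigma>1/2$, so is $(\widehat\t_n-\ts)/\delta_n$.
\item[ii)] Suppose that the finite-dimensional laws of $\Lambda_n(\t_t)^{1/2}$ converge to those of a process $Y$. Suppose that $Y(t)>0$ almost surely for each $t$, that $EY(t)\le Ce^{-c|t|^{\sigma'}}$, and that $E(Y(t)-Y(t'))^2\le C|t-t'|^{2\sigma}$. Then $(\widetilde\t_n-\ts)/\delta_n$ converges in law to the median of $Y^2/\int Y^2$. If $\sigma>1/2$ and the continuous version of $Y$ has an almost surely unique maximizer, then $(\widehat\t_n-\ts)/\delta_n$ converges in law to it.
\end{itemize}
\end{lemm}

\begin{proof}
Fix $\eps$ in Lemma~\ref{le:LR} and write $y_n(t)=Y_n(\t_t)$, for $\t_t\in\Theta$. For $k\in\Z$, put on $[k,k+1]$ a grid of mesh $\eta_k=e^{-c'|k|^{\sigma'}}$. Choose $c'$ so small that \eqref{eq:a} gives $\EE^\star[y_n(t)\1_{\mathcal E_n}]\le C\eta_k^3$ on this interval. The probability that $\mathcal E_n$ holds and that $y_n>\eta_k$ at some point of this grid is then at most $C\eta_k$.

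The squared $L^2[k,k+1]$ distance between $y_n$ and its step approximation on the grid has mean at most $C\eta_k^{2\sigma}$. Summing over $k$, we see that $\1_{\mathcal E_n}\int_{|t|>B}y_n^2\to0$ in probability as $B\to\infty$, uniformly in $n$. Since $y_n(0)=1$, we also have $\int_0^\eta y_n^2\ge\eta/4$ with probability at least $1-C\eta^{2\sigma}$. As $\eps$ is arbitrary, the rescaled median is tight.

If $\sigma>1/2$, apply \eqref{eq:chain} on each $[k,k+1]$. This shows that $\1_{\mathcal E_n}\sup_{|t|>B}y_n\to0$ in probability as $B\to\infty$, uniformly in $n$. Since $y_n(0)=1$, the rescaled MLE is tight.

For ii), the same estimates apply to $Y$. Approximation by step functions on finite grids shows that $\Lambda_n(\t_t)^{1/2}$, extended by zero, converges in law to $Y$ in $L^2(\R)$. The median is continuous at every function which is positive almost everywhere. This gives the first limit. If $\sigma>1/2$, then \eqref{eq:chain} and the tail estimate give convergence in law for the uniform norm. The second limit follows from the argmax theorem.
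\end{proof}

\subsection{Proof of Theorem~\ref{th:cons}}

Choose $p$ such that $v_nn^{-p}\to0$, and cut $\Theta$ into cells of length $n^{-p}$. By \eqref{eq:b} and \eqref{eq:chain}, with probability tending to $1$, $Y_n$ oscillates by less than $1/2$ on every cell. In each cell which meets $\{\t:nD(\t,\ts)\ge B\log n\}$, choose a point of this set. By \eqref{eq:a}, the probability that $\mathcal E_n$ holds and that $Y_n\ge1/2$ at one of these points is at most $Cn^{p-cB}$. For large $B$ this tends to $0$. Since $\Lambda_n(\widehat\t_n)\ge1$, the first claim follows from \eqref{eq:DD}.

If $n\mathcal D(\t_n)\to0$, then $\Lambda_n(\t_n)\to1$ in probability by \eqref{eq:b}, and we conclude with \eqref{eq:full}. If $n\mathcal D(\t_n)\to\infty$, then $\Lambda_n(\t_n)\to0$ in probability by \eqref{eq:a}. As $\Lambda_n$ is the likelihood ratio of the statistic $(L^n_x)_{0\le x\le n}$, the total variation distance tends to $1$. \qed

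\subsection{Proof of Theorem~\ref{th:norm}}

(a) Use \eqref{eq:second} for $u<M$. For $u\ge M$, use \eqref{eq:U}, \eqref{eq:abel} and \eqref{eq:ui}. Letting $y\to0$ and then $M\to\infty$, we obtain
\[
\sum_u\pi(u)\Big\|\sqrt{q^{u+1}_{\ts+y}}-\sqrt{q_\ts^{u+1}}-y\,\partial_\t\sqrt{q_\ts^{u+1}}\Big\|^2=o(y^2).
\]
We now follow the usual argument \cite[Theorem 7.2]{VdV}. Let $W_k=(Q_{\ts+t/\sqrt n}/Q_\ts)^{1/2}(Z_k,Z_{k+1})-1$. Then
\[
W_k=\frac t{2\sqrt n}\,\dot\phi_\ts(Z_k,Z_{k+1})+R_k,
\]
where $nER_k^2\to0$ for the stationary chain. Let $E_k$ denote conditioning on $Z_0,\dots,Z_k$. We have $E_k\dot\phi_\ts(Z_k,Z_{k+1})=0$ and $E_kW_k=-\frac12E_kW_k^2$. By the ergodic theorem, $\sum W_k^2$ and $\sum E_kW_k^2$ tend to $t^2\Sigma/4$, and $\max|W_k|\to0$, in probability. The martingale $\sum(R_k-E_kR_k)$ is $o_P(1)$. Hence
\[
\log\Lambda_n(\ts+t/\sqrt n)=2\sum W_k-\sum W_k^2+o_P(1)=t\,\frac{\dot\ell_n(\ts)}{\sqrt n}-\frac{t^2\Sigma}2+o_P(1).
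\]
The martingale central limit theorem and \eqref{eq:full} give the first claims.

By \eqref{eq:U} and \eqref{eq:ui}, $D(\t,\t')\le C(\t-\t')^2$. So Lemma~\ref{le:IH} applies with $\delta_n=n^{-1/2}$, $\sigma=\sigma'=1$ and $Y(t)^2=\exp(t\sqrt\Sigma\,G-t^2\Sigma/2)$. The maximizer of $Y$ is $G/\sqrt\Sigma$.

(c) Put
\[
\Sigma_n=\sum_{u\le\log n}\pi(u)I_\ts(u+1),\qquad B_n=\sum_{k<n}\1_{Z_k\le\log n}\,I_\ts(N_k).
\]
Then $\Sigma_n$ increases to $\Sigma>0$. The variable $B_n$ is a linear combination of the counts $\#\{k<n:Z_k\ge M\}$. By monotonicity and \eqref{eq:second}, the absolute values of the coefficients sum to $O(\log n)$. Proposition~\ref{pr:visits} gives $B_n=n\Sigma_n+O_P(\sqrt n\log n)$.

For $1\le i\le3$ we have $|\partial_\t^i\phi_\t(u,v)|\le C(u+v+1)^i$. Also $E_k(N_k+Z_{k+1})^4\le CN_k^4$. The score $\dot\ell_n^\circ(\ts)$ is a martingale with bracket $B_n$, and it satisfies Lyapunov's condition. Hence
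\[
\dot\ell^\circ_n(\ts)/\sqrt{n\Sigma_n}\to\mathcal N(0,1)\quad\text{in law}.
\]
Next, $\ddot\ell_n^\circ(\ts)+B_n$ is a martingale with variance $O(n\log^4n)$, and $\sup_\t|\partial_\t^3\ell_n^\circ|=O_P(n\log^3n)$. Theorem~\ref{th:cons} gives $(\widehat\t_n-\ts)^2=O_P(\log n/n)$. Therefore $-\ddot\ell_n^\circ(\widehat\t_n)=n\Sigma_n(1+o_P(1))$. Expanding $\dot\ell_n^\circ(\ts)$ around $\widehat\t_n$ gives
\[
-\ddot\ell_n^\circ(\widehat\t_n)\,(\check\t_n-\ts)=\dot\ell_n^\circ(\ts)+O_P(\log^4n).
\]
This proves (c), and shows that $\check\t_n-\ts=O_P((n\Sigma_n)^{-1/2})$.

(b) The first claim follows because $\Sigma_n\to\infty$. By \eqref{eq:T} and Fatou's lemma,
\[
\liminf_{\t\to\ts}D(\t,\ts)/(\t-\ts)^2\ge\langle I_\ts\rangle/4=\infty .
\]
The second claim follows from \eqref{eq:DD} and Theorem~\ref{th:cons}. \qed

\subsection{Proof of Theorem~\ref{th:rate}}

We first prove three estimates. In each of them, $\Delta$ is the distance between the two parameters.
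\begin{gather}
I_\t(N)\le CN^{1-s},\qquad h_N^2(\t,\t')\le C\min\{\Delta^2N^{1-s},\Delta^{2s}\},\label{eq:r1}\\
h_N(\t,\ts)\ge c\Delta^s\quad\text{for small $\Delta$ and }N\ge C_0\Delta^{-2},\label{eq:r2}\\
I_\ts(N)\ge cN^{1-s}\quad\text{for large }N.\label{eq:r3}
\end{gather}

\emph{The case $s=0$.} Here \eqref{eq:r1} follows from \eqref{eq:U} and \eqref{eq:second}, and \eqref{eq:r3} follows from \eqref{eq:G2}. For \eqref{eq:r2}, apply \eqref{eq:T} with $N=\lfloor\eps\Delta^{-2}\rfloor$ and $\eps$ small, then use monotonicity in $N$.

\emph{The case $s>0$.} Let $g_\t$ and $g^m_\t$ be the square roots of the densities of $\mu_\t$ and $m_\t$. By \eqref{eq:inv}, both have modulus $\Omega(\cdot,r)\le Cr^s$, uniformly in $\t$. So \eqref{eq:r1} follows from Proposition~\ref{pr:heat}~i), \eqref{eq:G2}, \eqref{eq:U} and \eqref{eq:direct}. By \eqref{eq:G1} and \eqref{eq:mink}, $d_H(\bar q_\t^N,\mu_\t)\le CN^{-s/2}$. Hence
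\[
h_N(\t,\ts)\ge d_H(\nu_\t,\nu_\ts)-CN^{-s/2},
\]
which gives \eqref{eq:r2}.

For \eqref{eq:r3}, take $r=2^{-j}$ small, $N=r^{-2}$ and $\Delta=\sqrt{C_0}\,r$. By \eqref{eq:r2} and \eqref{eq:U}, some $\t$ satisfies $I_\t(N)\ge cr^{2s-2}$. By \eqref{eq:G2} and Proposition~\ref{pr:heat}~i), $\Omega(g^m_\t,r)\ge cr^s$. Since $s<1$, \eqref{eq:inv} gives $\Omega(g^m_\ts,r)\ge cr^s$. Proposition~\ref{pr:heat}~ii), applied to $m_\ts$, now gives $\sum_{i\ge j}a_i\ge c2^{-js}$. But $a_i\le C2^{-is}$. So for a large fixed $l$,
\[
\tfrac c2\,2^{-js}\le\sum_{i=j}^{j+l}a_i\le2^{1-j}\,\II(m_\ts,2^{-j-l})^{1/2}.
\]
Monotonicity and \eqref{eq:G2} yield \eqref{eq:r3}.

\emph{Conclusion.} By \eqref{eq:r1} and \eqref{eq:r3}, $\Sigma\asymp\langle I_\ts\rangle$ is infinite exactly when $s+\kappa\le1$.

Suppose $s+\kappa<1$. Summing \eqref{eq:r1} gives $D(\t,\t')\le C\Delta^{2s+2\kappa}$. From \eqref{eq:r2} and \eqref{eq:nondeg} we get $D(\t,\ts)\ge c\Delta^{2s+2\kappa}$ on $\Theta$. So Lemma~\ref{le:IH} applies with $\sigma=\sigma'=s+\kappa$. If $s=0$, then $v_n\delta_n^2=1$ and it also applies with $\sigma=1$. The remaining bound in (b) follows from Theorem~\ref{th:cons} and \eqref{eq:DD}.

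Suppose $s+\kappa=1$. Then \eqref{eq:r1} gives $D(\t,\t')\le C\Delta^2\log(2+1/\Delta)$. By \eqref{eq:T} and \eqref{eq:r3}, $h_N^2(\t,\ts)\ge c\Delta^2N^{1-s}$ for small $\Delta$ and $C\le N\le1/\Delta$. Together with \eqref{eq:nondeg}, this gives $D(\t,\ts)\ge c\Delta^2\log(2+1/\Delta)$ on $\Theta$. Thus $nD(\t_t,\ts)\ge ct^2$ for $|t|\le n^{1/4}$, and $nD(\t_t,\ts)\ge ct^2/\log n\ge c|t|$ for larger $|t|$. Lemma~\ref{le:IH} applies with $\sigma=3/4$ and $\sigma'=1$. This proves (a) and (b).

For (c), fix a small $\eps$ in Lemma~\ref{le:LR}. By \eqref{eq:b} and \eqref{eq:full}, if $t$ is small, then $\PP_n^\star$ and $\PP_n^{\ts+2t\delta_n}$ are within $1/3$ in total variation for large $n$. The two events $\{|\t_n'-\t|<t\delta_n\}$ are disjoint. So the two error probabilities sum to at least $2/3$. \qed

\subsection{Proof of Theorem~\ref{th:pois}}

\emph{Step 1: the order.} The points within distance $2r$ of $\{0,1\}$ have $\mu$-mass at most $Cr^\alpha$. At distance $y$ from $\{0,1\}$ we have $|(\sqrt f)'|\le Cy^{(\alpha-3)/2}$. Hence $\Omega(\sqrt f,r)^2\le Cr^\alpha$. One endpoint moves with nonzero speed. So, for $\t$ near $\ts$, one of $\nu_\t$ and $\nu_\ts$ gives mass at least $c|\t-\ts|^\alpha$ to an interval which is null for the other. The order is therefore $\alpha/2$.

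\emph{Step 2: one site.} Write $\delta=\delta_n$. Fix $t_0=0,t_1,\dots,t_l$ and positive weights $p_0,\dots,p_l$ with sum $1$. Let $\t_i=\ts+t_i\delta$. For $y\in[0,\infty)^{l+1}$, put $\Gamma(y)=\sum p_iy_i-\prod y_i^{p_i}$. Homogeneity and a Taylor expansion near the diagonal give
\begin{equation}\label{eq:Gamma}
0\le\Gamma(y)\le C\sum_i(\sqrt{y_i}-\sqrt{y_0})^2 .
\end{equation}
Define
\[
\eta_n(N)=1-\sum_v\prod_iq^N_{\t_i}(v)^{p_i}=\int\Gamma\big((\bar q^N_{\t_i}(x))_i\big)\dd x,
\]
\[
\eta(r)=\sum_ec_e\int\Gamma\big((k_r(x-b_et_i))_i\big)\dd x .
\]
Put $r_N=N^{-1/2}/\delta$. By \eqref{eq:r1} and \eqref{eq:Gamma},
\begin{equation}\label{eq:dom}
\delta^{-\alpha}\eta_n(N)\le C\min(1,r_N^{\alpha-2}).
\end{equation}
We claim that $\delta^{-\alpha}\eta_n(N)\to\eta(r)$ whenever $N=N(n)$ satisfies $r_N\to r\in(0,\infty)$.

Near the endpoint $e$, use the inward coordinate $\psi_\ts(e)\pm\delta x$. In this coordinate, $\delta^{1-\alpha}\mu_{\t_i}*\gamma_{\delta r_N}$ converges locally uniformly to $c_ek_r(x-b_et_i)$, by dominated convergence. The error in the first bound of \eqref{eq:G1} is $O(\delta)=o(\delta^{\alpha/2})$. So $\delta^{1-\alpha}\bar q^N_{\t_i}$ has the same limit in $L^1[-B,B]$, for every $B$. Thus the part of $\delta^{-\alpha}\eta_n(N)$ coming from points within $B\delta$ of an endpoint converges to the part of $\eta(r)$ coming from $|x|\le B$.

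Now let $d(x)$ be the distance from $x$ to the two endpoints of $\mu_\ts$, and let $g_\t=U_\t\sqrt f$. If $d(x)\ge C|\t-\ts|$, then $|\partial_xg_\t|+|\partial_\t g_\t|\le Cd(x)^{(\alpha-3)/2}$. For large $B$, it follows that
\[
\int_{d>B\delta}\big(g_{\t_i}(x-y)-g_\ts(x)\big)^2\dd x\le
\begin{cases}C(\delta+|y|)^2(B\delta)^{\alpha-2}&\text{if }|y|\le B\delta/2,\\ C(\delta+|y|)^\alpha&\text{for all }y.\end{cases}
\]
The second line uses \eqref{eq:inv} and \eqref{eq:direct}. Average over $y=\delta r_NG$, and use \eqref{eq:mink} and \eqref{eq:G1}. We get
\[
\lim_{B\to\infty}\limsup_{n\to\infty}\ \delta^{-\alpha}\int_{d>B\delta}\Big(\sqrt{\bar q^N_{\t_i}}-g_\ts\Big)^2=0 .
\]
With \eqref{eq:Gamma}, this proves the claim. The claim implies that $\eta$ is continuous and that the convergence is uniform on compact ranges of $r_N$. By \eqref{eq:dom}, $\eta(r)\le C\min(1,r^{\alpha-2})$. Since $\alpha+2\kappa<2$,
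\[
\mathcal H=\int_0^\infty2\kappa C_\pi r^{2\kappa-1}\eta(r)\dd r=\int\Gamma\big((\lambda_{t_i})_i\big)<\infty .
\]

\emph{Step 3: the limit process.} Take $l=1$ and $p_0=p_1=1/2$. Using the scaling $k_r(x)=r^{\alpha-1}k_1(x/r)$, we obtain
\[
\int(\sqrt{\lambda_t}-\sqrt{\lambda_{t'}})^2=K|t-t'|^{\alpha+2\kappa},\qquad0<K<\infty .
\]
Poisson laws whose intensities are positive and at finite Hellinger distance are equivalent \cite{Brown}. So $\Lambda(t)$ exists and is almost surely positive. Moreover
\begin{equation}\label{eq:mellin}
E\prod_i\Lambda(t_i)^{p_i}=e^{-\mathcal H}.
\end{equation}
This is a direct computation on sets of finite intensity, followed by martingale convergence. In the same way, $Y=\sqrt\Lambda$ satisfies
\begin{equation}\label{eq:limY}
EY(t)=e^{-K|t|^{\alpha+2\kappa}/2},\qquad E(Y(t)-Y(t'))^2\le K|t-t'|^{\alpha+2\kappa}.
\end{equation}

\emph{Step 4: proof of (a).} For the stationary chain, $\delta^\alpha\#\{k<n:r_{N_k}\le r\}$ has mean tending to $C_\pi r^{2\kappa}$. Its variance is $O(\delta^\alpha)$, by Proposition~\ref{pr:visits}. By \eqref{eq:dom}, the indices with $r_{N_k}\notin[\eps,1/\eps]$ contribute to $\sum_k\eta_n(N_k)$ a mean of at most $C(\eps^{2\kappa}+\eps^{2-\alpha-2\kappa})$. Together with Step 2, this gives
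\[
\sum_{k<n}\eta_n(N_k)\to\mathcal H\ \text{ in probability},\qquad\sup_N\eta_n(N)\to0 .
\]
Let $\tau$ be the largest $j\le n$ with $\sum_{k<j}\eta_n(N_k)\le\mathcal H+1$. Let $W$ be the product $\prod_i\Lambda_n(\t_i)^{p_i}$, and let $W'$ be the same product restricted to the transitions $k<\tau$. As in \eqref{eq:mart},
\[
\EE^\star\Big[W'\Big/\prod_{k<\tau}(1-\eta_n(N_k))\Big]=1 .
\]
The denominator is bounded away from $0$ and tends to $e^{-\mathcal H}$ in probability. By H\"older's inequality, $W$ and $W'$ are bounded in $L^{1/(1-p_0)}$. They coincide with probability tending to $1$. Hence $\EE^\star W\to e^{-\mathcal H}$.

The vector $(\Lambda_n(\t_i))_{1\le i\le l}$ is tight. Any limit law has the same Mellin transform as in \eqref{eq:mellin}, on an open set of exponents. Its restriction to $(0,\infty)^l$ is thus the law of $(\Lambda(t_i))_{1\le i\le l}$, which already has mass $1$. This proves (a).

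\emph{Step 5: proof of (b) and (c).} By \eqref{eq:limY} and the proof of Theorem~\ref{th:rate}, Lemma~\ref{le:IH}~ii) applies with $\sigma=\sigma'=\alpha/2+\kappa$. This gives (b). If $\alpha+2\kappa>1$, then $\Lambda$ has a continuous version which vanishes at infinity. It remains to show that its maximizer on $[-B,B]$ is almost surely unique, for each integer $B$.

Choose $e$ with $b_e\ne0$. The function $k_1$ has Gaussian decay at $-\infty$, so $(\log k_1)''<0$ on some open interval $J$. Let $\mathcal A$ be the set of points $(e,r,x)$ such that $(x-b_et)/r\in J$ for all $|t|\le B$. Large values of $r$ give $\mathcal A$ infinite $\lambda_0$-measure. So $\mathcal A$ almost surely contains a point of the process.

Adding a point $(e,r,x)\in\mathcal A$ to the configuration multiplies $\Lambda(t)$ by $k_r(x-b_et)/k_r(x)$. For fixed $r$, the admissible $x$ form an interval, on which $\partial_x\partial_t\log k_r(x-b_et)$ has a constant nonzero sign. The sets of maximizers obtained for distinct $x$ are therefore ordered. Hence all but countably many of them are singletons. Mecke's formula \cite[Theorem 4.1]{LP} gives
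\[
E\big[\#\{\text{points in }\mathcal A\}\,\1_{\text{non-uniqueness}}\big]
=\int_{\mathcal A}P(\text{non-uniqueness after adding the point})\,\lambda_0=0 .
\]
This proves uniqueness, and (c) follows. \qed

\subsection{Proof of Proposition~\ref{pr:sing}}

Either hypothesis passes from $m$ to $m_\ts$. Let $p_r=m_\ts*\gamma_r$.

Suppose that $m_\ts$ has an atom at $z$. Take $\chi$ smooth and compactly supported, with $\int\chi'\gamma_1\neq0$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\Big(\int\chi'\Big(\frac{x-z}r\Big)p_r(x)\dd x\Big)^2\le Cr^2\,\II(m_\ts,r).
\]
As $r\to0$, the integral tends to $m_\ts(\{z\})\int\chi'\gamma_1\ne0$. This gives order $0$.

In the second case, $p_r\le Cr^{d-1}$ everywhere. For $z$ in the support, $p_r(z+rt)\ge cr^{d-1}e^{-(|t|+1)^2/2}$. Hence
\[
\Ent(p_r)=m_\ts(\R)(1-d)\log(1/r)+O(1).
\]
By \eqref{eq:bruijn} and monotonicity, for a large fixed $B$ and all small $r$,
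\[
1\le\Ent(p_r)-\Ent(p_{Br})=\int_r^{Br}y\,\II(m_\ts,y)\dd y\le B^2r^2\,\II(m_\ts,r).
\]
This gives order $0$ again. \qed

\end{document}
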